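# Spatial Multiple Testing under an Area Law: Neighbors Suffice in the Plane but Not in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many spatial testing procedures judge each location from the observations in a small neighborhood. We ask how much this restriction costs when the law of the signal is known and an oracle may use the entire map. The signal is a bounded random field with separated null and non-null values. It obeys an area law: the mutual information between any region and its complement is at most $\Gamma$ times the size of the boundary. Every finite-state, finite-range Markov random field obeys such a law. The noise is Gaussian, with a well-conditioned, short-range covariance.

On planar lattices we prove that neighborhoods of bounded radius come arbitrarily close to the oracle's power per location at the same false discovery rate, uniformly over these models. For finitely many signal values, the posterior null probabilities computed at radius $r$ have average squared error $O\{(1+\Gamma)/\sqrt{\log r}\}$. No stationarity, mixing or positive association is assumed.

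In three or more dimensions the statement is false. We construct binary multiscale signals with bounded $\Gamma$, tuned to the noise level, for which the oracle finds almost every signal while neighborhoods of radius proportional to the domain give almost no information beyond a single observation.

## 1 Introduction

In environmental monitoring and brain imaging, the observations around a location carry evidence about the hypothesis at that location. Deng, He and Zhang (2022) exploit this in their two-dimensional spatial multiple testing procedure, 2d-SMT. It pairs each primary statistic with an auxiliary statistic built from a bounded number of nearest neighbors. They prove asymptotic control of the false discovery rate (FDR) and a power gain over the primary statistic alone, and they close by asking for better ways to pool nearby information. This raises a prior question: does a bounded neighborhood contain nearly all the information that there is to borrow?

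The benchmark is the posterior null probability given the whole map, which underlies optimal testing under dependence (Sun and Cai, 2009; Sun et al., 2015; Shu, Nan and Koeppe, 2015). Karmakar, Heller and Rosset (2022) characterize the optimal rule restricted to a given neighborhood. For one fixed stationary model, martingale convergence shows that large neighborhoods approach the benchmark, but it gives no bound on the radius needed.

Bounds of this kind are delicate. Rebeschini and van Handel (2015) show that conditioning on noisy data can destroy the spatial mixing of a planar field. They prove that mixing survives in monotone models, and conjecture that it survives when the observations have no symmetry. El Alaoui and Montanari (2021) show that local estimators are asymptotically optimal on amenable graphs for almost every level of side information. Arguments of this type leave exceptional parameter values that depend on the model. They therefore give no guarantee that is uniform over models at a given noise level.

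We determine when such a guarantee exists for signals obeying an area law.

First, in the plane a bounded neighborhood suffices under Assumptions 1–4 below. The result covers Markov fields with arbitrary interactions and hard constraints, observed in short-range correlated noise with a nugget. No noise level is excluded.

Second, no such theorem holds in dimension three or higher, even for binary signals in white noise. The same construction shows that the planar radius must grow almost exponentially with $\Gamma$.

Third, the planar proof gives a new quantitative form of the rounding argument of Imry and Ma (1975) and Aizenman and Wehr (1990). For general planar systems with independent disorder, Dario, Harel and Peled (2024) obtain the rate $(\log\log r)^{-1/4}$. Those results do not apply here, because our disorder is the data, which depend on the hidden field. We obtain a single logarithm by combining the monotonicity of conditional expectations with a logarithmic test field. Such test fields go back to Ajtai, Komlós and Tusnády (1984), and Ding and Wirth (2023) use a related multiscale idea for the random field Ising model.

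Section 2 defines the procedures being compared. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Method

We observe
$$X(s)=\mu(s)+\epsilon(s),\qquad s\in\mathcal S\subset\mathbb Z^d,\qquad |\mathcal S|=m,$$
where $\epsilon\sim N(0,\Sigma)$ is independent of the random field $\mu$. We test $\mathcal H_{0,s}:\mu(s)\le0$ at every location. Expectations, including the one defining the FDR, are taken over both $\mu$ and $\epsilon$. For $A\subset\mathbb Z^d$, we write $X_A$ and $\mu_A$ for the restrictions to $A\cap\mathcal S$.

### 2.1 Motivation

Let $\mathcal N_r(s)=\{v\in\mathcal S:\|v-s\|_\infty\le r\}$, and put
$$\ell(s)=P\{\mu(s)\le0\mid X\},\qquad \ell_r(s)=P\{\mu(s)\le0\mid X_{\mathcal N_r(s)}\}.$$
Thus $\ell_0(s)$ borrows nothing, and $\ell_r(s)$ is the ideal summary of the neighborhood. We measure what the neighborhood misses by
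$$\mathcal L_r=\frac1m\sum_{s\in\mathcal S}E\{\ell(s)-\ell_r(s)\}^2 .$$

### 2.2 Procedures of radius $r$ and the oracle

A *2d procedure of radius $r$* rejects the set
$$\{s:T_1(s)\ge t_1,\ T_2(s)\ge t_2\}.$$
Here $T_1(s)$ and $T_2(s)$ are arbitrary functions of $X_{\mathcal N_r(s)}$, while the cutoffs $t_1,t_2\in[-\infty,\infty]$ are arbitrary functions of the whole map. All four may use the true model and independent randomization. The class contains 2d-SMT with known covariance and neighbors within distance $r$, with or without fixed weights.

The *power* of a procedure is its expected number of true discoveries divided by $m$. Let $\Pi_r(q)$ be the supremum of the power over 2d procedures of radius $r$ with $\mathrm{FDR}\le q$. Let $\Pi(q)$ be the supremum over all procedures with $\mathrm{FDR}\le q$.

## 3 Asymptotic Results

For a finite set $A\subset\mathbb Z^d$, let $|\partial A|$ be the number of lattice edges leaving $A$. Mutual information is denoted by $I$.

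**Assumption 1 (Spatial Domain).** For some $N$, we have $\mathcal S\subset\{1,\dots,N\}^d$ and $m\ge c_0N^d$.

**Assumption 2 (Signal Values).** Each $\mu(s)$ lies in a compact set $\mathcal M\subset\mathbb R$ whose positive elements are bounded away from zero.

**Assumption 3 (Area Law).** $I(\mu_A;\mu_{A^c})\le\Gamma|\partial A|$ for every finite $A\subset\mathbb Z^d$.

**Assumption 4 (Noise Covariance).** The eigenvalues of $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$, and $|\Sigma_{sv}|\le\rho(s-v)$ with $\sum_h\|h\|_1\rho(h)^2\le\Lambda$.

Assumption 3 is not a weak dependence condition. For a Markov random field with $K$ states and range $R$, the fields $\mu_A$ and $\mu_{A^c}$ are independent given the sites of $A$ within distance $R$ of $A^c$. Hence $\Gamma=(2R+1)^d\log K$ works, whatever the interactions (see Wolf et al., 2008). By data processing, the same $\Gamma$ works when effect sizes are drawn independently, each given the local state of such a latent field.

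Assumption 4 holds for a nugget plus an exponential, Gaussian or Matérn covariance of fixed range.

**Theorem 1.** Let $d=2$ and let Assumptions 1–4 hold. For every $\eta>0$ there is $C=C(c_0,\mathcal M,\Lambda,\eta)$ such that
$$\mathcal L_r\le\eta+\frac{C(1+\Gamma)}{\sqrt{\log r}}\qquad\text{for all } r\ge2 .$$
If $\mathcal M$ is finite, this also holds with $\eta=0$.

**Theorem 2.** In any dimension, $0\le\Pi(q)-\Pi_r(q)\le3\mathcal L_r^{1/4}/q$ for $q\in(0,1)$. Consequently, when $d=2$, we have $\Pi(q)-\Pi_r(q)\to0$ as $r\to\infty$, uniformly over all models satisfying Assumptions 1–4 with given $(c_0,\mathcal M,\Gamma,\Lambda)$.

The reason for Theorem 1 is as follows. If distant data mattered throughout a region $A$, then the information shared between $X_A$ and the outside would be sensitive to the noise level in $A$. Chance variation of the realized noise would move that information by about $|A|^{1/2}$. The area law confines it to an interval of length $\Gamma|\partial A|$. In the plane these two quantities have the same order, and choosing $A$ in response to the noise gains a logarithmic factor. For $d\ge3$ the boundary term is larger, and the conclusion fails.

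**Theorem 3.** Let $d\ge3$, $a>0$, $q\in(0,1)$ and $\eta>0$. There are $\Gamma<\infty$ and $c>0$ with the following property. For every sufficiently large power of two $L$, there is a $\{0,a\}$-valued signal on
$$\mathcal S=\{1,\dots,L\}^{d-1}\times\{1,\dots,L+\lceil\sqrt L\rceil\}$$
that satisfies Assumption 3, has $P\{\mu(s)=a\}\le1/2$ for all $s$, and for which, with $\Sigma$ the identity and any $r\le cL$:

(i) $\displaystyle \frac1m\sum_sE[\ell(s)\{1-\ell(s)\}]\le\eta$ and $\displaystyle \frac1m\sum_sE\{\ell_r(s)-\ell_0(s)\}^2\le\eta$;

(ii) $\Pi(q)\ge1/2-\eta$ and $\Pi_r(q)\le q+a/5+\eta$.

For $d=2$ the same holds with $\Gamma\le C\log L\sqrt{\log\log L}$, where $C=C(a,q,\eta)$.

For example, take $q=0.1$ and $a=1/2$. The oracle finds nearly all the signals, whereas no 2d procedure of radius $cL$ finds much more than 40% of them. In the plane, for a fixed small accuracy and large $\Gamma$, Theorems 1 and 3 place the worst-case radius between $\exp(\Gamma^{1-o(1)})$ and $\exp(C\Gamma^2)$.

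**Remark 1.** The signal in Theorem 3 is tuned to the noise level, and this is unavoidable. For white noise of precision $\gamma$ and a cube $B$ of side $L$, the I-MMSE formula (Guo, Shamai and Verdú, 2005) applied to $I(X_B;\mu_{B^c})$ gives
$$\int_0^\infty\frac1{|B|}\sum_{s\in B}E\big[E\{\mu(s)\mid X\}-E\{\mu(s)\mid X_B\}\big]^2\,d\gamma\le\frac{4d\Gamma}{L}.$$
This is the almost-everywhere type of argument mentioned in Section 1. Our results show that its exceptional set can be removed in the plane and cannot be removed in higher dimensions.

## 4 Discussion

Under Assumptions 1–4, restricting a planar procedure to boundedly many neighbors costs arbitrarily little power. In three dimensions this requires further assumptions on the signal.

The results have four limits. They compare procedures that know the signal law, and do not address the estimation of $\ell_r$. They are averages over locations, so they are most informative when signals have positive density. The rate in Theorem 1 is a worst-case rate and should not be used to choose a radius in practice. Finally, the signal in Theorem 3 is a multiscale model, and we do not prove that a finite-range Markov field can behave in the same way. That question and the exact planar rate remain open.

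# Supplementary Material

Section S.1 proves Theorem 1 from two main lemmas. Section S.2 proves those lemmas using three preliminary ones, whose proofs are in Section S.3. Section S.4 proves Theorems 2 and 3. Constants may change from line to line.

We use Gaussian integration by parts and Tweedie's formula. The latter says that if $X=V+\epsilon$ has density $p$, with $\epsilon\sim N(0,\Sigma)$ independent of $V$, then $E(\epsilon\mid X)=-\Sigma\nabla\log p(X)$.

## S.1 Proof of Theorem 1

**Lemma S.1.** Let $B\subset\mathbb Z^2$ be a square of side $L=n^4$, where $n\ge2$ is an integer. Let $U$ be a random field on a finite set containing $B$, with all moments finite and
$$I(U_A;U_{A^c})\le\Gamma|\partial A|\qquad\text{for all }A\subset B .$$
Let $X=U+Y+Y'+Z$, where $Y,Y',Z$ are standard Gaussian white noises, independent of each other and of $U$. Then, for an absolute constant $C$,
$$E\|E(Z_B\mid X)-E(Z_B\mid X_B)\|^2\le\frac{C(1+\Gamma)L^2}{\sqrt{\log L}} .$$

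**Lemma S.2.** Under Assumptions 2 and 4, for each $\eta>0$ there is $C=C(\mathcal M,\Lambda,\eta)$ such that, whenever $s\in B\subset\mathcal S$,
$$E\big[\ell(s)-P\{\mu(s)\le0\mid X_B\}\big]^2\le\eta+C\,E\big[E\{\mu(s)\mid X\}-E\{\mu(s)\mid X_B\}\big]^2 .$$
If $\mathcal M$ is finite, one may take $\eta=0$.

*Proof of Theorem 1.* If $r\ge N$ then $\mathcal L_r=0$, and the case $r<16$ is absorbed by the constant. Otherwise put $L=\lfloor r^{1/4}\rfloor^4$. Cover $\{1,\dots,N\}^2$ by disjoint squares of side $L$, with total area at most $4N^2\le4m/c_0$.

Rescale $X$ so that the eigenvalues of $\Sigma$ lie in $[4,C]$. We may then write
$$\epsilon=\epsilon^0+Y+Y'+Z,$$
where the three white noises are as in Lemma S.1 and the covariance of $\epsilon^0$ has eigenvalues in $[1,C]$.

For each $h$, at most $\|h\|_1|\partial A|$ sites $s\in A$ have $s+h\notin A$. Hence
$$\|\Sigma_{A,A^c}\|_F^2\le C|\partial A|. \tag{S.1}$$
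The canonical correlations $\kappa_i$ between $\epsilon^0_A$ and $\epsilon^0_{A^c}$ satisfy $\sum_i\kappa_i^2\le\|\Sigma_{A,A^c}\|_F^2$ and $1-\kappa_i^2\ge1/C$. Therefore
$$I(\epsilon^0_A;\epsilon^0_{A^c})=-\tfrac12\sum_i\log(1-\kappa_i^2)\le C|\partial A| .$$
By independence and data processing, $U=\mu+\epsilon^0$ satisfies the area law with constant $\Gamma+C$. At covered sites outside $\mathcal S$, set $U=0$ and add independent pure-noise observations. These change no conditional expectation at sites of $\mathcal S$, and Lemma S.1 now applies to every square.

Let $B$ denote the intersection of one square with $\mathcal S$, and put $g=E(Z\mid X)$ and $g^B=E(Z_B\mid X_B)$. Tweedie's formula, applied to both $Z$ and $\epsilon$, gives
$$E(\mu_B\mid X_B)-E(\mu_B\mid X)=\Sigma_{BB}(g_B-g^B)+\Sigma_{B,B^c}\,g_{B^c}.$$
The eigenvalues of $E(gg^\top)$ are at most one. By (S.1), the last term thus has second moment at most $CL$. Together with Lemma S.1, this yields
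$$E\|E(\mu_B\mid X)-E(\mu_B\mid X_B)\|^2\le C(1+\Gamma)L^2/\sqrt{\log L}.$$

For $s\in B$ we have $B\subset\mathcal N_r(s)$, so $\ell_r(s)$ is at least as close to $\ell(s)$ in $L^2$ as $P\{\mu(s)\le0\mid X_B\}$ is. Apply Lemma S.2 and sum over sites and squares. ∎

## S.2 Proofs of Lemmas S.1 and S.2

### S.2.1 Notation and proof sketch of Lemma S.1

Divide $B$ into $n^2$ cells of side $b=n^3$, indexed by $c\in\mathcal Q=\{1,\dots,n\}^2$. We identify a set of cells with the union of its sites. Define
$$\Theta_c=Y_c/\|Y_c\|,\qquad \zeta_c=\langle Y'_c,\Theta_c\rangle .$$
The vector $\zeta$ is standard Gaussian. It is independent of $U$, $Y$, $Z$ and the components $Y'_c-\zeta_c\Theta_c$. Increasing $\zeta_c$ acts like raising the noise level in cell $c$.

For $A\subset\mathcal Q$, let $J_A(\zeta)$ be the mutual information between $X_A$ and $U_{A^c}$ under the conditional law given $\zeta$. Under that law the noise is still independent of $U$, so
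$$0\le J_A(\zeta)\le\Gamma|\partial A|. \tag{S.2}$$
For $c\in A$, put
$$D_c(A)=E(Z_c\mid X_A,U_{A^c},\zeta)-E(Z_c\mid X_A,\zeta),\qquad h_c(A)=E\{\|D_c(A)\|^2\mid\zeta\}.$$
For $c\notin A$, put $h_c(A)=0$. Note that $0\le h_c(A)\le b^2$.

We show that $h_c(A)$ is essentially $-b\,\partial J_A/\partial\zeta_c$. We then let $A$ run through the level sets of a smoothed version of $\zeta$ and compare with (S.2). Finally, we remove the conditioning on $\zeta$.

### S.2.2 Some preliminary lemmas

**Lemma S.3.** Let $X=V+Z\in\mathbb R^k$, where $Z$ is standard Gaussian and independent of $(V,W)$. Let $\imath=\log\{p(X\mid W)/p(X)\}$. Then $E\imath_-^2\le2$ and
$$E\|E(Z\mid X,W)-E(Z\mid X)\|^2\le\sqrt{2k}\,\|\imath\|_2 .$$

**Lemma S.4.** If $c\in A\subset A'\subset\mathcal Q$, then $h_c(A)\ge h_c(A')$.

**Lemma S.5.** Each $J_A$ is Lipschitz. There are functions $\varrho_c(\zeta)\ge0$ with $E\varrho_c\le3$ such that, almost everywhere and for all $A$ and $c$,
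$$\big|\,b\,\partial_cJ_A+h_c(A)\big|\le b\,\varrho_c .$$

### S.2.3 Detailed proofs

*Proof of Lemma S.1.* Define
$$G_{cc'}=\log\frac{n}{1+\|c-c'\|_\infty},\qquad\text{so that}\quad 0\le G_{cc'}\le G_{cc}=\log n .$$
For $\phi\in\mathbb R^{\mathcal Q}$, let $\omega_{\mathcal Q}(\phi)=\min\phi$ and
$$\omega_A(\phi)=\Big(\min_A\phi-\max_{\mathcal Q\setminus A}\phi\Big)_+\qquad\text{for }\emptyset\ne A\ne\mathcal Q .$$
These functions are Lipschitz. Suppose $\phi_{c_1}>\phi_{c_2}>\cdots$, and put $A_i=\{c_1,\dots,c_i\}$ and $A_0=\emptyset$. Every set function $F$ with $F(\emptyset)=0$ then satisfies
$$\sum_{A\ne\emptyset}\omega_A(\phi)F(A)=\sum_i\phi_{c_i}\{F(A_i)-F(A_{i-1})\}. \tag{S.3}$$
This is the extension of Lovász (1983). We bound from both sides the quantity
$$\Psi=-\sum_{A\neq\emptyset}\operatorname{Cov}\{\omega_A(G\zeta),J_A(\zeta)\}.$$

*Step 1: upper bound.* Put $\phi=G\zeta$. A set of cells has at most $4n$ faces on the outer boundary of $B$, and each face consists of $b$ edges. Summing over the level sets of $\phi$ gives
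$$\sum_A|\omega_A(\phi)|\,|\partial A|\le b\Big(\sum_{c\sim c'}|\phi_c-\phi_{c'}|+12n\|\phi\|_\infty\Big),$$
where $c\sim c'$ denotes adjacent cells. For such cells,
$$|G_{cc''}-G_{c'c''}|\le1/\max(1,\|c-c''\|_\infty),$$
so $\operatorname{Var}(\phi_c-\phi_{c'})\le1+\sum_{j\le n}8/j\le C\log n$. This is where the dimension enters.

Also, $\operatorname{Var}(\phi_c)\le\log^2n+\sum_{j\le n}8j\log^2(n/j)\le Cn^2$, which gives $E\|\phi\|_\infty\le Cn\sqrt{\log n}$. Since $|J_A-EJ_A|\le\Gamma|\partial A|$ by (S.2),
$$\Psi\le C\,\Gamma\,b\,n^2\sqrt{\log n}. \tag{S.4}$$

*Step 2: lower bound.* Let $\zeta^t=t\zeta+\sqrt{1-t^2}\,\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. For Lipschitz $f$ and $g$, the Gaussian covariance identity states that
$$\operatorname{Cov}\{f(\zeta),g(\zeta)\}=\int_0^1E\langle\nabla f(\zeta^t),\nabla g(\zeta)\rangle\,dt .$$
The rows of $G$ are distinct, so the coordinates of $G\zeta^t$ are almost surely distinct. Let $c_i$ and $A_i$ refer to their decreasing order, and put $F_c(A)=-b\,\partial_cJ_A(\zeta)$. Differentiating (S.3) gives
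$$b\Psi=\int_0^1\sum_cE\sum_iG_{c_ic}\{F_c(A_i)-F_c(A_{i-1})\}\,dt .$$
By Lemma S.5, replacing $F_c$ by $h_c$ changes the right side by at most $6bn^4\log n$.

The key observation is that, for every $i$,
$$(G_{c_ic}-G_{cc})\{h_c(A_i)-h_c(A_{i-1})\}\ge0 .$$
If $c_i=c$, the first factor vanishes. If $c\notin A_i$, the second factor vanishes. If $c\in A_{i-1}$, both factors are nonpositive, the second by Lemma S.4. Summing over $i$ and telescoping,
$$\sum_iG_{c_ic}\{h_c(A_i)-h_c(A_{i-1})\}\ge h_c(\mathcal Q)\log n .$$
Combining this with (S.4) and $L=bn=n^4$, we obtain
$$\sum_cEh_c(\mathcal Q)\le L^2\Big(\frac{C\Gamma}{\sqrt{\log n}}+\frac6n\Big). \tag{S.5}$$

*Step 3: removing $\zeta$.* Given $(U,Y,Y'+Z)$, the $\zeta_c$ are independent Gaussians of variance $1/2$. Since $X_B$ is a function of these conditioning variables, the density of $\zeta$ given $X_B$ is at most $\pi^{-n^2/2}$.

The information density between $\zeta$ and $X_B$ is therefore at most $(n^2\log2+\|\zeta\|^2)/2$. Lemma S.3 with $W=\zeta$ gives
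$$E\|E(Z_B\mid X_B,\zeta)\|^2-E\|E(Z_B\mid X_B)\|^2\le CLn^2=CL^2/n^2. \tag{S.6}$$

The noise outside $B$ is independent of all the other variables. Hence
$$E\|E(Z_B\mid X)\|^2\le E\|E(Z_B\mid X_B,U_{B^c},\zeta)\|^2=\sum_cEh_c(\mathcal Q)+E\|E(Z_B\mid X_B,\zeta)\|^2 .$$
Subtract $E\|E(Z_B\mid X_B)\|^2$ and apply (S.5) and (S.6). ∎

*Proof of Lemma S.2.* Let $v=\Sigma_{ss}$. As in Fithian and Lei (2022), form the residuals
$$S(y)=X(y)-\Sigma_{ys}X(s)/v,\qquad y\ne s .$$
The pair $(\mu,S)$ is independent of $\epsilon(s)$. Let $\nu$ and $\nu'$ be the conditional laws of $\mu(s)$ given $S$ and given $S_{B\setminus\{s\}}$, respectively.

In the scalar model with prior $\nu$ and noise $N(0,v)$, write $p_\nu$ for the marginal density, $m_\nu$ for the posterior mean, and $l_\nu$ for the posterior null probability. Given $S$, the observation $X(s)$ has density $p_\nu$. The two expectations in the lemma are thus the expectations of
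$$\alpha=\int(l_\nu-l_{\nu'})^2p_\nu\qquad\text{and}\qquad\beta=\int(m_\nu-m_{\nu'})^2p_\nu .$$
It suffices to show $\alpha\le\eta+C\beta$ for all laws $\nu,\nu'$ on $\mathcal M$ and all $v\in[\Lambda^{-1},\Lambda]$.

The set of such triples is compact in the weak topology. Both $\alpha$ and $\beta$ are continuous on it, because the null indicator is continuous on $\mathcal M$. Moreover,
$$m_\nu-m_{\nu'}=v\,\{\log(p_\nu/p_{\nu'})\}' . \tag{S.7}$$
So $\beta=0$ forces $p_\nu=p_{\nu'}$, hence $\nu=\nu'$ and $\alpha=0$. Therefore $\beta$ is bounded below on the compact set $\{\alpha\ge\eta\}$. Since $\alpha\le1$, the claim follows.

Now let $\mathcal M$ be finite. Bayes' formula gives $|l_\nu(x)-l_{\nu'}(x)|\le Ce^{C|x|}\|\nu-\nu'\|_1$, so $\alpha\le C\|\nu-\nu'\|_1^2$.

On $[0,1]$ all the densities are bounded above and below. With $u=p_\nu(0)/p_{\nu'}(0)$, equation (S.7) gives
$$\sup_{[0,1]}|p_\nu-up_{\nu'}|\le C\sqrt\beta .$$
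Finitely many distinct translates of a Gaussian density are linearly independent on $[0,1]$, uniformly in $v$ by compactness. Hence $\|\nu-u\nu'\|_1\le C\sqrt\beta$. Since $|1-u|\le\|\nu-u\nu'\|_1$, we get $\|\nu-\nu'\|_1\le C\sqrt\beta$, and so $\alpha\le C\beta$. ∎

## S.3 Proofs of Lemmas S.3–S.5

*Proof of Lemma S.3.* Since $Ee^{-\imath}\le1$, we have $P(\imath\le-t)\le e^{-t}$, which gives the first claim.

For the second, assume $\imath\in L^2$ and put $D=E(Z\mid X,W)-E(Z\mid X)$. By Tweedie's formula, the gradient of $\imath$ with respect to $Z$ is $-D$. Integrating by parts given $(V,W)$,
$$E\{(\|Z\|^2-k)\,\imath\}=-E\langle Z,D\rangle=-E\|D\|^2 .$$
Apply the Cauchy–Schwarz inequality with $\operatorname{Var}\|Z\|^2=2k$. ∎

*Proof of Lemma S.4.* Work conditionally on $\zeta$. The noises in different cells are independent of each other and of $U$. For $c\in A$ it follows that
$$h_c(A)=E\|E(Z_c\mid X_B,U_{A^c})\|^2-E\|E(Z_c\mid X_A)\|^2 .$$
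As $A$ grows, the first conditioning $\sigma$-field shrinks and the second grows. ∎

*Proof of Lemma S.5.* If $c\notin A$, then $J_A$ does not depend on $\zeta_c$ and $h_c(A)=0$. Let $c\in A$, and fix all coordinates of $\zeta$ other than $t=\zeta_c$. Then
$$X_A=V+t\Theta+Z_A,$$
where $\Theta$ is $\Theta_c$ padded with zeros. The pair $(V,\Theta)$ is independent of $Z$, and its law does not depend on $t$.

The density $p_t$ of $X_A$ satisfies
$$\partial_tp_t(x)=p_t(x)\,E(\langle\Theta,Z_A\rangle\mid X_A=x),$$
and $|\log p_t(x)|\le C(1+\|x\|^2)$ locally uniformly in $t$. By Fubini's theorem, its differential entropy is absolutely continuous in $t$, with derivative
$$-E\{\langle\Theta,Z_A\rangle\log p_t(X_A)\}=E\langle\Theta_c,E(Z_c\mid X_A)\rangle .$$
The equality follows from integration by parts and Tweedie's formula. The derivative is bounded by $b$ in absolute value.

The same computation applies conditionally on $U_{A^c}$. Subtracting the two entropies shows that $J_A$ is Lipschitz and that
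$$-\partial_cJ_A=E\{\langle\Theta_c,D_c(A)\rangle\mid\zeta\}.$$

Put $\xi_c=Y_c+Y'_c+Z_c$ and $e_c=E(b\Theta_c-Z_c\mid\xi_c,\zeta_c)$. The vector $D_c(A)$ is a function of $(U,\xi,\zeta)$, and $E\{\langle Z_c,D_c(A)\rangle\mid\zeta\}=h_c(A)$. By independence across cells,
$$-b\,\partial_cJ_A=h_c(A)+E\{\langle e_c,D_c(A)\rangle\mid\zeta\}.$$
The last term is at most $b\varrho_c$ in absolute value, where $\varrho_c^2=E(\|e_c\|^2\mid\zeta)$.

It remains to bound $e_c$. Applying one orthogonal map simultaneously to $Y_c,Y'_c,Z_c$ preserves their law and fixes $\zeta_c$. Hence $e_c$ is parallel to $\xi_c$, and conditional Jensen gives
$$\|e_c\|_{L^2}\le\big\|\langle b\Theta_c-Z_c,\xi_c/\|\xi_c\|\rangle\big\|_{L^2}\le\big\|\,b-\|Y_c\|\,\big\|_{L^2}+\big\|\langle Y_c-Z_c,\xi_c/\|\xi_c\|\rangle\big\|_{L^2}.$$
The first term is at most $\sqrt2$, because $E(b-\|Y_c\|)^2\le\operatorname{Var}(\|Y_c\|^2)/b^2=2$. The second equals $\sqrt2$, because $Y_c-Z_c$ is independent of $\xi_c$. Thus $E\varrho_c\le2\sqrt2<3$. ∎

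## S.4 Power Analysis

### S.4.1 Proof of Theorem 2

The lower bound is immediate. For the upper bound we may assume $\mathcal L_r<1$. Fix $\varepsilon\in(\sqrt{\mathcal L_r},1)$. Add tiny independent continuous perturbations to the $\ell_r(s)$, obtaining distinct scores $\tilde\ell(s)$ such that $\mathcal E=\sum_s|\ell(s)-\tilde\ell(s)|$ has mean at most $\varepsilon m$.

Take any procedure $\delta$ with $\mathrm{FDR}\le q$, and let $R$ be its number of rejections. Let $\delta'$ reject the $R$ smallest scores. This is a 2d procedure of radius $r$, with $T_1=-\tilde\ell$ and $t_2=-\infty$. Since $\sum_s\{\delta'(s)-\delta(s)\}\tilde\ell(s)\le0$,
$$\sum_s\delta'(s)\ell(s)\le\sum_s\delta(s)\ell(s)+\mathcal E .$$
The two sums are the conditional expected numbers of false discoveries.

Modify $\delta'$ so that it rejects nothing when $R<\sqrt\varepsilon\,m$. Its FDR is then at most $q+\sqrt\varepsilon$, and its power falls short of that of $\delta$ by at most $\varepsilon+\sqrt\varepsilon$.

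Finally, reject nothing with independent probability $\sqrt\varepsilon/(q+\sqrt\varepsilon)$. The FDR is now at most $q$, and the total loss of power is at most $3\sqrt\varepsilon/q$. Let $\varepsilon\downarrow\sqrt{\mathcal L_r}$. The uniform convergence follows from Theorem 1. ∎

### S.4.2 An example: proof of Theorem 3

At each scale we use two standard effects of random parity checks. Slightly more checks than the conditional entropy permit decoding (Slepian and Wolf, 1973). Slightly fewer are nearly independent of the data (Impagliazzo, Levin and Luby, 1989). The two numbers differ by roughly the square root of the volume, which for $d\ge3$ is much less than the surface area.

Let $d\ge2$ and fix a small $\delta>0$. A word $w\in\mathbb F_2^Q$ represents the signal $aw$, observed as $X=aw+Z$. For a linear subspace $\mathcal C\subset\mathbb F_2^Q$, let $w$ be uniform on $\mathcal C$ and put
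$$v(\mathcal C)=|Q|^{-1}\sum_sE\operatorname{Var}(w_s\mid X).$$
Let $v_0=v(\mathbb F_2^Q)>0$, which depends only on $a$. The reflections $x_s\mapsto a-x_s$ show that every coset of $\mathcal C$ has the same value of $v$.

**Step 1: nested subspaces.** On cubes of side $2^j$ and volume $n_j=2^{dj}$, we construct subspaces $\mathcal D_j\subset\mathcal C_j$. For $j\le j_0$, where $j_0\ge2$ is chosen below, let $\mathcal C_j$ be the whole space and $\mathcal D_j=\{0\}$.

For $j>j_0$, let $\mathcal C^*$ and $\mathcal D^*$ be the products of $\mathcal C_{j-1}$ and of $\mathcal D_{j-1}$ over the $2^d$ subcubes. Take $w$ uniform on $\mathcal C^*$. Let $\lambda$ be its class in $\mathcal C^*/\mathcal D^*$, and put $H=-\log P(\lambda\mid X)$.

Given $w$, the gradient of $H$ in $Z$ is $a\{E(w\mid X)-E(w\mid X,\lambda)\}$, whose norm is at most $\sigma_j=a\sqrt{n_j}$. By reflection symmetry, the conditional law of $H$ does not depend on $w$. Gaussian concentration therefore gives
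$$P\{\pm(H-EH)\ge t\}\le e^{-t^2/(2\sigma_j^2)}. \tag{S.8}$$

Put
$$\Delta_j=4\sigma_j\sqrt{\log j},\qquad k^-=\Big\lfloor\frac{(EH-\Delta_j)_+}{\log2}\Big\rfloor,\qquad k^+=\Big\lceil\frac{EH+2\Delta_j}{\log2}\Big\rceil .$$
Draw independent uniform linear functionals $f_1,\dots,f_{k^+}$ on $\mathcal C^*/\mathcal D^*$, and let $W^\pm=(f_i(\lambda))_{i\le k^\pm}$. Define $\mathcal C_j=\{W^-=0\}$ and $\mathcal D_j=\{W^+=0\}$. Then
$$\mathcal D^*\subset\mathcal D_j\subset\mathcal C_j\subset\mathcal C^*,\qquad \log|\mathcal C_j/\mathcal D_j|\le3\Delta_j+2 . \tag{S.9}$$

*Decoding from $W^+$.* At most $e^{EH+\Delta_j}$ classes have posterior probability at least $e^{-EH-\Delta_j}$. By (S.8), the true class is among them except with probability $j^{-8}$. Each wrong class matches $W^+$ with probability $2^{-k^+}$. Plugging the decoded class into $E(w\mid X,\lambda)$ shows that, on average over the functionals,
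$$v(\mathcal D_j)-v(\mathcal D_{j-1})\le j^{-8}+e^{-\Delta_j}.$$

*Little gain from $W^-$.* Let $\imath$ be the information density between $W^-$ and $X$. It vanishes if $k^-=0$. Otherwise, since $P(W^-)\ge2^{-k^-}$,
$$\imath\le\log(2^{k^-}e^{-H}+M)\le(EH-\Delta_j-H)_++\log(1+M).$$
Here $M$ is $2^{k^-}$ times the posterior mass of the wrong classes that match $W^-$.

Averaging also over the functionals, we have $EM\le1$. By (S.8), $E(EH-\Delta_j-H)_+^2\le2\sigma_j^2j^{-8}$. Using $\log^2(1+M)\le M$ and $E\imath_-^2\le2$, we get $\|\imath\|_2\le\sqrt2\,\sigma_jj^{-4}+1+\sqrt2$. Lemma S.3 then gives, on average,
$$v(\mathcal C_{j-1})-v(\mathcal C_j)\le\frac{2}{a\,j^{4}}+\frac{4}{a^2\sqrt{n_j}} .$$

Both differences are nonnegative. Fix functionals for which their sum is at most its average. The bounds are summable in $j$, so for $j_0$ large enough,
$$v(\mathcal D_j)\le\delta,\qquad v(\mathcal C_j)\ge v_0-\delta\qquad\text{for all }j. \tag{S.10}$$

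**Step 2: the signal.** Let $L=2^J$ with $J>j_0$, and let $Q=\{1,\dots,L\}^d$. On $Q$, set $\mu=aw$ with $w$ uniform on $\mathcal C_J$. Each dyadic subcube $P$ of level $j$ has a label $\lambda_P$, the class of $w_P$ in $\mathcal C_j/\mathcal D_j$.

The slab $\mathcal S\setminus Q$ stores the coordinates of $\lambda_Q$ in a fixed basis. Each of its $L^{d-1}$ columns stores at most $t$ bits, each repeated $\lfloor\sqrt L/t\rfloor$ times, and unused sites are zero. By (S.9), we may take $t=O(1)$ for $d\ge3$ and $t=O(\sqrt{\log J})$ for $d=2$. A Gaussian tail bound and a union bound show that the slab observations recover $\lambda_Q$ with probability $1-o(1)$.

Every $\mu(s)/a$ is a linear functional of $w$, so it is either a fair bit or identically zero.

**Step 3: the area law.** Fix a finite set $A$. Color a dyadic cube black if more than half of its sites lie in $A$, and white otherwise. Give $Q$ an artificial white parent. Let $\mathcal K$ be the set of cubes whose color differs from that of their parent.

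By (S.9), the labels are jointly uniform subject to constraints that each involve only one cube and its children. Once the labels in $\mathcal K$ are fixed, each constraint involves free labels of a single color. The black and white labels are thus conditionally independent, and
$$I(w_A;\,w_{A^c},\lambda_Q)\le\sum_{P\in\mathcal K}\log|\mathcal C_{j(P)}/\mathcal D_{j(P)}|,$$
where $j(P)$ is the level of $P$.

Suppose $P\in\mathcal K$ has level $j<J$. Then $A$ and its complement each occupy at least a fraction $2^{-d-1}$ of the parent of $P$. By the edge-isoperimetric inequality for grids (Bollobás and Leader, 1991), that parent contains at least $c_d2^{j(d-1)}$ edges of $\partial A$. If $Q\in\mathcal K$, then likewise $|\partial A|\ge c_dL^{d-1}$. So $\mathcal K$ has at most $C|\partial A|2^{-j(d-1)}$ members of level $j$.

Every lattice line that meets $A$ contains an edge of $\partial A$. Hence the slab values inside $A$ have entropy at most $t|\partial A|$. Altogether, Assumption 3 holds with
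$$\Gamma\le t+C\sum_{j\le j_0}2^j+C\sum_{j_0<j\le J}2^{j(1-d/2)}\sqrt{\log j}.$$
This is bounded in $J$ when $d\ge3$, and is $O(J\sqrt{\log J})$ when $d=2$.

**Step 4: posterior probabilities.** The slab reveals $\lambda_Q$ with probability $1-o(1)$ and contains $o(m)$ sites. By (S.10),
$$\sum_sE[\ell(s)\{1-\ell(s)\}]\le\{\delta+o(1)\}m. \tag{S.11}$$
Put $\ell^Q(s)=P(w_s=0\mid X_Q)$, and let $z$ be the number of coordinates of $w$ that vanish identically. Then
$$\sum_{s\in Q}E\{\ell^Q(s)-\ell_0(s)\}^2=(|Q|-z)v_0-|Q|\,v(\mathcal C_J)\le\delta|Q|-zv_0. \tag{S.12}$$
In particular, $z\le\delta|Q|/v_0$.

Let $r\le\delta L$ and $Q'=\{s:\mathcal N_r(s)\subset Q\}$, so that $|\mathcal S\setminus Q'|\le\{\delta+o(1)\}m$. On $Q'$ we have $E(\ell_r-\ell_0)^2\le E(\ell^Q-\ell_0)^2$. Together with (S.11) and (S.12), this proves (i) for small $\delta$.

**Step 5: power.** The rule that rejects when $\ell(s)\le q$ has $\mathrm{FDR}\le q$. It misses at most $q^{-1}\sum_sE[\ell(s)\{1-\ell(s)\}]$ signals on average. Hence
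$$\Pi(q)\ge\tfrac12-\delta/v_0-\delta/q-o(1).$$

For the upper bound, let $\hat\mu$ and $V$ be the posterior mean and covariance of $\mu_Q$ given $X_Q$. The Jacobian of $\hat\mu$ is $V$, so integration by parts gives
$$2E\operatorname{tr}V^2=E\{(\|Z_Q\|^2-|Q|)\,\|\mu_Q-\hat\mu\|^2\}\le\sqrt2\,a^2m^{3/2}.$$
Put $u_s=w_s-E(w_s\mid X_Q)$. It follows that any set $F\subset Q$ determined by $X_Q$ and independent randomization satisfies
$$E\Big(\sum_{s\in F}u_s\Big)^2\le a^{-2}m\,E\|V\|_F\le Cm^{7/4}. \tag{S.13}$$

Now take a 2d procedure of radius $r$ with $\mathrm{FDR}\le q$, and let $\mathcal R$ be its rejection set within $Q'$. Given $X_Q$ and the randomization, $\mathcal R$ is the intersection of two sets, each belonging to a known nested family.

In each family, keep one set from every occupied size interval $[i\delta m,(i+1)\delta m)$. This gives at most $(1+1/\delta)^2$ intersections, one of which differs from $\mathcal R$ in at most $2\delta m$ sites. By (S.13),
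$$E\Big|\sum_{s\in\mathcal R}u_s\Big|\le\{2\delta+o(1)\}m .$$

The number of true discoveries minus the number of false discoveries in $Q'$ equals
$$\sum_{s\in\mathcal R}\{1-2\ell^Q(s)+2u_s\}.$$
We have $E\{1-2\ell_0(s)\}_+\le\Phi(a/2)-\tfrac12\le a/5$, where $\Phi$ is the standard normal distribution function. By (S.12), the displayed sum therefore has mean at most $\{a/5+2\sqrt\delta+4\delta+o(1)\}m$.

The expected number of false discoveries is at most $m\cdot\mathrm{FDR}\le qm$. Adding the sites outside $Q'$ gives
$$\Pi_r(q)\le q+a/5+2\sqrt\delta+5\delta+o(1).$$
Choose $\delta$ small in terms of $(a,q,\eta)$ and set $c=\delta$. ∎
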